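# Steered Coverage Characterizes Secure Safety Testing in Finite MDPs, up to Quasi-Polynomial Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which policies can be certified from logged data by a safety test that must stay valid when a fraction of the trajectories is forged. We consider finite-horizon Markov decision processes (MDPs) with finitely many states, actions and rewards, a known Markov behavior policy, and an attacker who can add trajectories but not remove them. In the worst case over rewards and return functions, the answer is given by *steered coverage*. This quantity compares the evaluation policy with all policies whose importance weights are moderate, rather than with the behavior policy alone.

For any dynamics and evaluation policy, steered coverage bounds the error of every secure test from below, and the error of one explicit test from above. Consequently, it is necessary and sufficient for secure certification at constant accuracy and tolerance from quasi-polynomially many trajectories. We also show that the quasi-polynomial slack in the lower bound cannot be made polynomial. The results are statistical, and we do not give an efficient implementation of the test.

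## 1 Introduction

A Seldonian reinforcement learning algorithm deploys a new policy only if the policy passes a safety test, usually a high-confidence lower bound on its performance (Thomas et al., 2015, 2019). Ozisik and Thomas (2020) showed that standard tests are fragile. Adding $k$ forged trajectories to $n$ genuine ones can raise their importance sampling bound by more than $i^*k/(n+k)$, where the largest importance weight $i^*$ may be exponential in the horizon. Their algorithm, Panacea, limits this effect by clipping the weights.

That analysis concerns particular estimators. It leaves open what a designer most needs to know: *given an environment and a behavior policy, which new policies can any secure test certify?*

The answer starts from an asymmetry. An attacker who only adds data cannot hide genuine trajectories. So if at most a fraction $\varepsilon$ is forged, the log must contain about $1-\varepsilon$ times everything that the true model predicts. This domination survives reweighting. When the log is in fact nearly clean, the tester can therefore replay it under any policy with moderate importance weights, and its uncertainty stays near $\varepsilon$ instead of being multiplied by the weights. We call this *steering*.

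The difficult question is whether steering is all that a tester can do. In an MDP it can also combine pieces of different trajectories and check them against each other. To defeat every test, an attacker must exhibit a single Markov model that survives all such checks. We construct this model for arbitrary dynamics.

In the setting of the abstract, our contributions are:

1. A lower bound, in terms of steered coverage, on the worst-case error of every secure test (Theorem 1).
2. A test, Rollcall, whose error is bounded in terms of steered coverage, with no multiplicative horizon factor (Theorem 2).
3. A necessary and sufficient condition for secure certification from quasi-polynomially many trajectories (Corollary 1).
4. The forgery fraction at which a goal can be faked entirely, with the sharp constant and again up to quasi-polynomial changes in sample size (Corollary 2).

## 2 Background

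States lie in disjoint finite layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_\tau$. The action set and the reward set are finite, and the reward set contains $0$ and $1$. An MDP $M$ is a kernel $T(r,s'\mid s,a)$ from each layer to the next. Its *dynamics* are the marginal $p(s'\mid s,a)$. Let $d$ be the number of tuples $(s,a,r,s')$.

A trajectory is $H=(S_0,A_0,R_0,\dots,S_\tau)$, and its return is a known function $g(H)\in[0,1]$. A policy may depend on past states and actions. Write $P_M^\pi$ for the law of $H$, and $J_M(\pi)$ for the expected return.

The behavior policy $\pi_b$ is known and Markov, and we abbreviate $P_M=P_M^{\pi_b}$. The evaluation policy is $\pi_e$. The letter $C$ denotes a universal constant that may change between occurrences.

## 3 Related Work

Without an attacker, bounded ratios of state-action visitation probabilities, known as concentrability, remove the exponential dependence on the horizon (Liu et al., 2018; Xie et al., 2019).

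Lobo et al. (2022) attack several off-policy estimators. Zhang et al. (2022) study offline learning when transitions can be replaced. Their guarantees depend on how well the data distribution itself covers the target policy. We know of no earlier characterization of secure certification that applies to each given dynamics.

Luo and Gao (2026) study confidence intervals that must be valid at one contamination level and short at a smaller one. They treat location models, and Cho et al. (2025) treat binomial and Poisson models. We use their two-level formulation, and Lemma 1 is a general form of their indistinguishability argument.

Several other tools are borrowed. Rollcall is a one-sided version of the minimum distance method of Yatracos (1985), combined with model-based pessimism (Uehara and Sun, 2022). Lemma 2 uses a soft Bellman recursion (compare Todorov, 2006), a variant of Doob's $h$-transform, and concentration in the style of Delyon (2009). Lemma 4 is related to the total variation bounds of Kabanov et al. (1986). The main new ingredients are steered coverage and the construction in Lemma 2.

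## 4 Problem Formulation

An attacker sees $n$ independent trajectories from $P_M$ and adds $k$ arbitrary ones. The tester receives the multiset $D$ of all $N=n+k$ trajectories. It knows a tolerance $\varepsilon\in(0,1/4]$ but not $k$. Throughout, $\delta\in(0,1/8]$.

**Definition 1 (Secure Bound).** A possibly randomized $L(D)\in[0,1]$ is *$(\varepsilon,\delta)$-secure* if
$$\Pr\big(L(D)>J_M(\pi_e)\big)\le\delta$$
for every MDP $M$, every $k\le\varepsilon N$ and every attack. Its *error* is $J_M(\pi_e)-L(D)$.

The corresponding safety test accepts when $L(D)>J_M(\pi_b)$. In the terms of Ozisik and Thomas, it has $\alpha=0$. Conversely, a valid bound that an attacker can inflate by at most $\alpha$ becomes secure when $\alpha$ is subtracted. The error therefore accounts for both $\alpha$ and the looseness of the bound.

We now define the quantity that governs the error.

**Definition 2 (Steerable Policies).** For $W\ge1$, let $\Pi_W$ be the set of policies whose importance weights are at most $W$. That is, for every state-action sequence,
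$$\prod_{t<\tau}\pi(a_t\mid s_0,a_0,\dots,s_t)\le W\prod_{t<\tau}\pi_b(a_t\mid s_t).$$

A *goal* is a function $z(s,a,s')\in[0,1]$. Given dynamics $p$, let $M_z$ be the MDP that gives reward $1$ with probability $z(s,a,s')$ on each transition, and reward $0$ otherwise. With return $g=\max_tR_t$, the value of $\pi$ is its probability of ever achieving the goal:
$$G_z(\pi)=\mathbb E^\pi\Big[1-\prod_{t<\tau}\big(1-z(S_t,A_t,S_{t+1})\big)\Big].$$

**Definition 3 (Steered Coverage).** The steered coverage profile of $(p,\pi_b,\pi_e)$ is
$$\Phi_W(x)=\max\big\{G_z(\pi_e)\;:\;G_z(\pi)\le x\text{ for all }\pi\in\Pi_W\big\}.$$

The maximum is over goals and exists by compactness. Small values mean that $\pi_e$ rarely does anything that all steerable policies do rarely. The profile increases with $x$ and decreases with $W$.

Table 1 gives examples. In its last two rows there is one state per layer and there are two actions. The policy $\pi_e$ always takes action 1, and $K\ge2$.

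**Table 1: Steered coverage in four situations.**

| Situation | Profile |
|---|---|
| $\pi_e\in\Pi_W$ | $\Phi_W(x)\le x$ |
| Some $\pi\in\Pi_W$ visits each $(s,a)$ at least $1/K$ as often as $\pi_e$ | $\Phi_W(x)\le\tau Kx$ |
| $\pi_b$ takes action 1 with probability $1/K$ at the first step and $1/2$ later | $\Phi_K(x)\le2x$, but $\Phi_1(1/K)=1$ |
| $\pi_b$ takes action 1 with probability $1/K$ at every step | $\Phi_W(2/K+\tau^{-1}\ln W)\ge1-1/e$ |

The first row is immediate, and the second is a union bound over time.

For the third row, take action 1 and then follow $\pi_b$. At the first step where action 1 would achieve the goal, this policy takes it with probability at least $1/2$. The goal "take action 1 first" gives $\Phi_1(1/K)=1$. Thus steered coverage can be good when concentrability is large and $i^*$ is exponential.

For the fourth row, let $z=1/\tau$ on action 1 and $z=0$ otherwise. If $X$ counts the uses of action 1, then every $\pi\in\Pi_W$ satisfies $e^{\mathbb E^\pi X}\le W\,\mathbb E^{\pi_b}e^X\le We^{2\tau/K}$.

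## 5 Analysis of Arbitrary Safety Tests

Our first theorem applies to every secure test, including one designed for the given dynamics.

**Theorem 1.** *Fix any $(p,\pi_b,\pi_e)$ and any $k\ge0$ with $k+1\le\varepsilon N$. Let*
$$W'=\exp\Big(C\ln^4\frac{\tau N}{k+1}\Big).$$
*There are a goal $z$ and an attack on $M_z$ with $k$ forgeries such that, for the return $g=\max_tR_t$, every $(\varepsilon,\delta)$-secure bound satisfies*
$$J_{M_z}(\pi_e)-L(D)\ge\Phi_{W'}(\varepsilon/10)$$
*with probability at least $1/2$.*

The case $k=0$ measures the price of security on data that nobody has attacked.

## 6 Rollcall: An Algorithm for Secure Safety Testing

Rollcall rejects a model when trajectories that the model predicts are missing from the data. It never rejects a model because of surplus trajectories.

Let $\mathcal E$ be the family of sets
$$\Big\{H:\sum_{t<\tau}\psi(S_t,A_t,R_t,S_{t+1})>\psi_0\Big\},\qquad\psi\in\mathbb R^d,\ \psi_0\in\mathbb R.$$
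Let $D(E)$ be the number of trajectories of $D$ in $E$, and set
$$\Gamma=(d+1)\ln(2N+1)+\ln(4/\delta).$$

**Algorithm 1** Rollcall$(D,\pi_e,\varepsilon,\delta,\eta)$, with $\eta\in(0,1/4]$

1. Call an MDP $M'$ *plausible* if $(1-\eta)(1-\varepsilon)NP_{M'}(E)\le D(E)+\Gamma/\eta$ for all $E\in\mathcal E$.
2. Return the infimum of $J_{M'}(\pi_e)$ over plausible $M'$, or $0$ if there is none.

**Theorem 2.** *Rollcall is $(\varepsilon,\delta)$-secure. Take $\eta=\varepsilon$ and suppose that*
$$W=\frac{\varepsilon N}{k+2\Gamma/\varepsilon}\ge1.$$
*For every MDP $M$ and every attack with $k$ forgeries, with probability at least $1-2\delta$,*
$$J_M(\pi_e)-L(D)\le C\int_0^1\Phi_W(C\varepsilon/y)\,dy.$$
*Both statements hold simultaneously for all $\pi_e$ and $g$.*

For example, suppose that $\Phi_W(x)\le Kx$ for all $x$, and that $K\varepsilon\le1/2$. Then the error is $O(K\varepsilon\ln(1/(K\varepsilon)))$, whatever $i^*$ is. Since the guarantees are simultaneous, the same data can be used to select a candidate policy and to test it.

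In both theorems, the steering budget is governed by $N/(k+1)$. Together they give the characterization. For a family of problems, call a quantity *quasi-polynomial* if it is at most $\exp((\ln3d)^c)$ for some constant $c$.

**Corollary 1.** *For any family of problems $(p,\pi_b,\pi_e)$, the following are equivalent.*

1. *For every $\gamma>0$ there are a constant $\varepsilon\in(0,1/4]$ and a quasi-polynomial $N\ge1/\varepsilon$ with the following property. For every problem and every $g$, some $(\varepsilon,1/8)$-secure bound has error below $\gamma$ with probability at least $3/4$, on unattacked data from any MDP with dynamics $p$.*
2. *For every $\gamma>0$ there are a constant $x>0$ and a quasi-polynomial $W$ such that $\Phi_W(x)\le\gamma$ throughout the family.*

For a single goal, no constant factor is lost in $\varepsilon$. The threshold is the best probability with which a steerable policy achieves the goal.

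**Corollary 2.** *Let $N\ge2$ unattacked trajectories come from $M_z$, with $g=\max_tR_t$. Let $\eta\in(0,1/4]$ and $x_W=\max_{\pi\in\Pi_W}G_z(\pi)$.*

1. *If $x_W>\varepsilon+3\eta$ for some $1\le W\le\eta^2N/(2\Gamma)$, then Rollcall gives the maximizing policy a positive bound with probability at least $1-2\delta$.*
2. *If $x_{W'}\le\varepsilon-3\eta$ for $W'=\exp(C\eta^{-1}\ln^4(\tau N/\eta))$, then for every $\pi_e$, every $(\varepsilon,\delta)$-secure bound is $0$ with probability at least $1-\delta-\eta-e^{-2\eta^2N}$.*

Finally, the budget $W'$ in Theorem 1 cannot be replaced by any polynomial in $N$ and $d$.

**Proposition 1.** *For every $c\ge1$ there is a sequence of problems and tolerances, with $k=0$, $\delta=1/8$, $\varepsilon N\to\infty$ and $d=(\ln N)^{O(1)}$, such that $\Phi_{N^c}(\varepsilon/c)\ge1/2$. Nevertheless, Rollcall with $\eta=\varepsilon$ has error $o(1)$ with probability at least $3/4$, uniformly over rewards and return functions.*

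## 7 Conclusion

Up to quasi-polynomial changes in sample size, a finite MDP permits secure certification for all rewards exactly when the steerable policies cover the evaluation policy. We have not determined the best power of the logarithm in Theorem 1, or whether an efficient test can match Theorem 2.

## A Analysis of Arbitrary Safety Tests

We measure how far $M'$ is from being hidden inside $M$ by
$$\Delta_\varepsilon(M',M)=\sum_H\big((1-\varepsilon)P_{M'}(H)-P_M(H)\big)_+ .$$
The first lemma shows that a secure test cannot rule out a hidden model.

**Lemma 1.** *Suppose that $\Delta_{\varepsilon'}(M',M)\le\beta$, $\varepsilon'+\beta\le1$ and $k\le\varepsilon N$. There is an attack on $M$ with $k$ forgeries under which every $(\varepsilon,\delta)$-secure bound satisfies*
$$\Pr\big(L>J_{M'}(\pi_e)\big)\le\delta+\Pr\big(\mathrm{Bin}(N,\beta)>k\big)+\Pr\big(\mathrm{Bin}(N,\varepsilon'+\beta)>\varepsilon N\big).$$

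*Proof.* Let $\tilde P$ be $\max\{P_M,(1-\varepsilon')P_{M'}\}$, normalized to have mass one. The normalizer is at most $1+\beta$. Hence
$$\tilde P\ge(1-\beta)P_M,\qquad\tilde P\ge(1-\varepsilon'-\beta)P_{M'}.$$

Suppose that $\tilde P=(1-x)P_0+xP_1$, where $P_0$ generates the genuine data. An attacker with $j$ forgeries draws $B\sim\mathrm{Bin}(N,x)$. If $B\le j$, it adds $j-B$ draws from $P_0$ and $B$ draws from $P_1$. The resulting multiset is within total variation distance $\Pr(B>j)$ of $N$ independent draws from $\tilde P$.

Apply this to $M$ with $j=k$, and to $M'$ with $j=\lfloor\varepsilon N\rfloor$. Security at $M'$ and the triangle inequality give the claim. ∎

The next lemma is the core of the paper. It shows that a goal which steerable policies rarely achieve could be entirely fictitious.

**Lemma 2.** *Let $\eta\in(0,1/4]$, $\beta\in(0,1/8]$, $x\in[0,1/4]$ and $W'=\exp(C\eta^{-1}\ln^4(\tau/\beta))$. If $G_z(\pi)\le x$ for all $\pi\in\Pi_{W'}$, then there is an MDP $M'$ whose rewards are always $0$ and for which*
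$$\Delta_{(1+\eta)x+\beta}(M',M_z)\le\beta.$$

The idea is to tilt the transitions away from states of high soft value. A plain $h$-transform can give too much probability to trajectories that approach the goal through lucky actions and then drift away. We add an entropy term that penalizes these trajectories.

*Proof.* Set
$$\zeta=\frac\beta7,\qquad\Lambda=\ln\frac{9\tau^2}{\zeta^3},\qquad\theta=\frac\eta\Lambda,\qquad\kappa=\frac{\theta}{24\Lambda},\qquad m=\frac{32\Lambda}{\kappa}.$$

Modify $M_z$ so that the first reward of $1$ leads to an absorbing goal state. This does not change the probability of any reward-free trajectory. Let $P$ be the law of the modified process under $\pi_b$.

Write $o(v)=v/(1-v)$. Set $V=1-\zeta$ at the goal state and $V=\zeta$ at all other final states. Define, backwards in time,
$$Q(s,a)=\mathbb E[V(S_{t+1})\mid s,a],\qquad o(V(s))^m=\sum_a\pi_b(a\mid s)\,o(Q(s,a))^m.\tag{1}$$
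All these values lie in $[\zeta,1-\zeta]$. Write $V_t=V(S_t)$, $Q_t=Q(S_t,A_t)$ and $\xi_t=V_{t+1}-Q_t$.

**Step 1: $V_0\le x+5\zeta$.** By (1),
$$\pi^*(a\mid s)=\pi_b(a\mid s)\Big(\frac{o(Q(s,a))}{o(V(s))}\Big)^m$$
is a policy. Let $w_t$ be its importance weight after $t$ actions. In this step, probabilities refer to $\pi^*$ unless stated otherwise. Define
$$Z=\prod_{t<\tau}\frac{V_{t+1}}{Q_t},\qquad Z'=\prod_{t<\tau}\frac{1-V_{t+1}}{1-Q_t},\qquad U=\prod_{t<\tau}\frac{Q_t}{V_t}.$$
Then $\mathbb EZ=\mathbb EZ'=1$ and $UZ=V_\tau/V_0$.

Jensen's inequality and (1) give
$$\sum_a\frac{\pi^*(a\mid s)}{o(Q(s,a))}=\frac{\sum_a\pi_b(a\mid s)\,o(Q(s,a))^{m-1}}{o(V(s))^m}\le\frac1{o(V(s))}.$$
Since $1/v=1+1/o(v)$, it follows that $\mathbb E[V_t/Q_t\mid S_t]\le1$. Iterating gives $\mathbb E[Z/U]\le1$.

Let $E=\{Z\ge\zeta\}$. By the Cauchy–Schwarz inequality,
$$(1-\zeta)^2\le\big(\mathbb E[Z1_E]\big)^2\le\mathbb E[UZ1_E]\,\mathbb E[Z/U]\le\frac{\Pr(\text{goal},E)+\zeta}{V_0}.$$
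Thus $\Pr(\text{goal},E)\ge V_0-3\zeta$.

Also $\Pr(Z'>1/\zeta)\le\zeta$. On $E\cap\{Z'\le1/\zeta\}$,
$$w_\tau=\Big(\frac{o(V_\tau)}{o(V_0)}\frac{Z'}{Z}\Big)^m\le W_0:=\zeta^{-4m}.$$
Under $\pi_b$, $w_t$ is a nonnegative martingale with mean one. A change of measure and the maximal inequality therefore give
$$\Pr\big(w_\tau\le W_0,\ \max_tw_t>W_0/\zeta\big)\le\zeta.$$
So with probability at least $V_0-5\zeta$, the policy $\pi^*$ achieves the goal while its running weight stays at most $W_0/\zeta$.

In the original dynamics, let $\tilde\pi$ draw proposals from $\pi^*$. It accepts them until one would push the running weight above $W_0/\zeta$. It discards that proposal and follows $\pi_b$ from that step on. Averaging over this private randomness gives a policy in our sense.

There are $\tau+1$ possible switching times, including never. Each contributes at most $W_0/\zeta$ to the weight of $\tilde\pi$. Since $m=768\Lambda^3/\eta$, we have $(\tau+1)W_0/\zeta\le W'$. Therefore $x\ge G_z(\tilde\pi)\ge V_0-5\zeta$.

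**Step 2: the tilted model.** Let $\mathrm{Ent}$ be the binary entropy and $\mathrm{kl}$ the binary relative entropy, both in nats. Put
$$h(v)=1-v-\theta\,\mathrm{Ent}(v),\qquad f=-\ln h.$$
On $[\zeta,1-\zeta]$ we have $\mathrm{Ent}(v)\le\Lambda\min(v,1-v)$ and $|\mathrm{Ent}'(v)|\le\Lambda$. So $h$ is convex and
$$\tfrac34(1-v)\le h(v)\le1-v,\qquad h(v)\ge1-(1+\eta)v,\qquad\tfrac34\le-h'(v)\le\tfrac54.\tag{2}$$
With $\varepsilon'=(1+\eta)x+\beta$, Step 1 gives $h(V_0)\ge1-\varepsilon'\ge1/2$.

Let $k_t=\mathrm{kl}(V_{t+1}\Vert Q_t)$ and $K_t=k_t+\mathbb E[k_t\mid S_t,A_t]$. Define
$$\rho_t=\frac{\big(h(V_{t+1})-\theta K_t/2\big)_+}{h(Q_t)}.$$
This depends only on the current transition. We have
$$\mathbb E[h(V_{t+1})\mid S_t,A_t]=h(Q_t)+\theta\,\mathbb E[k_t\mid S_t,A_t],$$
and so $\mathbb E[\rho_t\mid S_t,A_t]\ge1$.

Multiply each transition probability by its $\rho_t$ and normalize. The result is a Markov model. Let $P^\circ$ be its law under $\pi_b$, and put $Y_t=h(V_0)\prod_{i<t}\rho_i$. On histories up to time $t$,
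$$P^\circ\le\frac{Y_t}{h(V_0)}P\le2Y_tP.\tag{3}$$
Since $h\le1$, we have $\rho_i\le e^{-\theta K_i/2}h(V_{i+1})/h(Q_i)$. Hence
$$Y_t\le h(V_t)\exp\Big(\sum_{i<t}\big(f(Q_i)-f(V_i)\big)-\frac\theta2\sum_{i<t}K_i\Big).\tag{4}$$

**Step 3: two concentration inequalities.** Fix times $0\le u<t\le\tau$ and a power of two $\nu\in[\zeta,1]$. Let $F(v)$ be either $f(v)$ or $f(v)-\kappa v$. We claim that each of the following fails with $P$-probability at most $e^{-\Lambda}$:
$$\sum_{i=u}^{t-1}\big(F(Q_i\wedge\nu)-F(V_i\wedge\nu)\big)\le\frac{\kappa\nu}8,\tag{5}$$
$$-\sum_{i=u}^{t-1}1\{Q_i\le\nu\}\,\xi_i\le\frac\nu4+12\Lambda\sum_{i=u}^{t-1}K_i.\tag{6}$$

*Proof of (5).* By (2), convexity of $h$ and $\kappa\le1/4$,
$$\frac1{2(1-v)}\le F'(v)\le\frac2{1-v},\qquad F''(v)\le f'(v)^2\le\frac3{(1-v)^2}.$$
In the variable $y=\ln o(v)$, these bounds become $v/2\le F_y\le2v$ and $F_{yy}\le3v^2+F_y\le7F_y$.

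Take $\lambda=m/(4\nu)$. For $v\le\nu$,
$$\lambda F_y+F_{yy}/F_y\le m/2+7\le m.$$
So on this range, $e^{\lambda F(v)}$ is an increasing concave function of $e^{my}=o(v)^m$. Holding it constant for $v\ge\nu$ preserves concavity. By (1) and Jensen's inequality,
$$\mathbb E\big[e^{\lambda(F(Q_i\wedge\nu)-F(V_i\wedge\nu))}\mid S_i\big]\le1.$$
Multiply over $i$ and apply Markov's inequality. Since $\Lambda/\lambda=\kappa\nu/8$, this proves (5).

*Proof of (6).* Condition on $(S_i,A_i)$ with $Q_i\le\nu$, and let $\tilde\xi=\xi_i\wedge\nu$. We use $\mathrm{kl}(a\Vert b)\ge(a-b)^2/(2\max(a,b))$.

If $\xi_i\le\nu$, then $k_i\ge\xi_i^2/(4\nu)$. If $\xi_i>\nu$, then $k_i\ge\xi_i/4$. In both cases,
$$\tilde\xi^2\le4\nu k_i,\qquad0\le\xi_i-\tilde\xi\le4k_i.$$
For all real $a$, $e^{a-a^2/2}\le1+a+a^2/2$. Take $a=-\lambda\tilde\xi$ with $\lambda>0$, and use $\mathbb E\xi_i=0$ to obtain
$$\mathbb E\,e^{-\lambda\xi_i-2\lambda^2\nu k_i}\le\exp\big((4\lambda+2\lambda^2\nu)\,\mathbb Ek_i\big).$$
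Thus, whatever $Q_i$ is, $\exp(-\lambda1\{Q_i\le\nu\}\xi_i-(4\lambda+2\lambda^2\nu)K_i)$ has conditional mean at most one. Markov's inequality with $\lambda=4\Lambda/\nu$ proves (6), because $4+8\Lambda\le12\Lambda$.

There are at most $3\tau^2/\zeta$ inequalities in all. So the $P$-probability that any of them fails is at most $\zeta^2/3$.

**Step 4: bounding the likelihood ratio.** Suppose that all the inequalities with end time at most $t$ hold. Let $v^*$ be the largest of $V_0,Q_0,\dots,Q_{t-1},V_t$. Choose the power of two $\nu$ with $\nu/2<v^*\le\nu$. Choose $u$ so that $v^*=V_u$ or $v^*=Q_{u-1}$, and put $u'=u$ or $u'=u-1$, respectively.

Apply (5) with $F=f$ before time $u$, and with $F(v)=f(v)-\kappa v$ from time $u$ on. Then telescope and apply (6):
$$\begin{aligned}\sum_{i<t}\big(f(Q_i)-f(V_i)\big)&\le\frac{\kappa\nu}4+\kappa\sum_{i=u}^{t-1}(Q_i-V_i)\\&=\frac{\kappa\nu}4+\kappa\Big(V_t-v^*-\sum_{i=u'}^{t-1}\xi_i\Big)\\&\le\kappa V_t+12\kappa\Lambda\sum_{i<t}K_i.\end{aligned}$$
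Since $12\kappa\Lambda=\theta/2$, inequality (4) gives
$$Y_t\le(1-V_t)e^{V_t}\le1.\tag{7}$$

**Step 5: removing the goal.** Let $\sigma$ be the first end time at which an inequality fails. It is a stopping time.

If $\sigma\le\tau$, then (7) gives $Y_{\sigma-1}\le1$, and (2) gives $Y_\sigma\le4/(3\zeta)$. By (3),
$$P^\circ(\sigma\le\tau)\le\frac3\zeta\cdot\frac{\zeta^2}3=\zeta.$$
If nothing fails and the goal is achieved, then (7) gives $Y_\tau\le e\zeta$. By (3), this event has $P^\circ$-probability at most $6\zeta$.

Let $\mathcal G$ be the set of reward-free trajectories on which nothing fails. We have shown that $P^\circ(\mathcal G)\ge1-\beta$. By (3) and (7), $(1-\varepsilon')P^\circ\le P_{M_z}$ on $\mathcal G$.

Obtain $M'$ from the tilted model by redirecting every transition into the goal to an arbitrary state of the next layer, with reward $0$. Then $P_{M'}\ge P^\circ$ on $\mathcal G$, so
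$$\big((1-\varepsilon')P_{M'}-P_{M_z}\big)_+\le P_{M'}-P^\circ1_{\mathcal G}.$$
Summing over trajectories proves the lemma. ∎

## B Proof of Theorem 1

Let $z$ attain $\Phi_{W'}(\varepsilon/10)$. Apply Lemma 2 with $x=\varepsilon/10$, $\eta=1/4$ and $\beta=(k+1)/(16N)\le\varepsilon/16$. Since $\tau N/(k+1)\ge4$, the budget in that lemma is at most the $W'$ of the theorem for a suitable $C$.

We obtain a reward-free $M'$ with $\Delta_{\varepsilon'}(M',M_z)\le\beta$ and $\varepsilon'+\beta\le\varepsilon/4$. Lemma 1 and Markov's inequality give
$$\Pr(L>0)\le\tfrac18+\tfrac1{16}+\tfrac14<\tfrac12.$$
When $L=0$, the error is $G_z(\pi_e)=\Phi_{W'}(\varepsilon/10)$. ∎

## C Analysis of Rollcall

We first show that the true model is plausible, and that every plausible model is nearly hidden inside it.

**Lemma 3.** *Let $k\le\varepsilon N$. With probability at least $1-\delta$, $M$ is plausible. With probability at least $1-\delta$, every plausible $M'$ satisfies*
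$$\Delta_{\varepsilon+2\eta}(M',M)\le\frac{k+2\Gamma/\eta}N.$$

*Proof.* The sets in $\mathcal E$ are halfspaces in the vector of transition counts. So their VC dimension is at most $d+1$, and they induce at most $(2N+1)^{d+1}$ subsets of any $2n$ points.

Let $D^\circ$ be the genuine data. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that each of the following holds for all $E\in\mathcal E$ with probability at least $1-\delta$:
$$nP_M(E)-D^\circ(E)\le2\sqrt{nP_M(E)\Gamma},\qquad D^\circ(E)-nP_M(E)\le2\sqrt{D^\circ(E)\Gamma}.$$

We use $2\sqrt{a\Gamma}\le\eta a+\Gamma/\eta$. The first inequality, with $n\ge(1-\varepsilon)N$ and $D^\circ(E)\le D(E)$, shows that $M$ is plausible.

The second, with $D(E)\le D^\circ(E)+k$, shows that every plausible $M'$ satisfies
$$(1-\eta)^2(1-\varepsilon)NP_{M'}(E)\le NP_M(E)+k+2\Gamma/\eta\qquad\text{for all }E\in\mathcal E.$$
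The factor $(1-\eta)^2(1-\varepsilon)$ is at least $1-\varepsilon-2\eta$.

It remains to check that the set attaining $\Delta_{\varepsilon+2\eta}$, namely $\{H:(1-\varepsilon-2\eta)\prod T'>\prod T\}$, belongs to $\mathcal E$. Take $\psi_0=-\ln(1-\varepsilon-2\eta)$. Let $\psi=\ln(T'/T)$ where both kernels are positive, $\psi=B$ where $T=0<T'$, and $\psi=-B^2$ where $T'=0$. For large $B$, this gives the required set. ∎

Next, we transfer closeness under all steerable policies to closeness under $\pi_e$. For a process $X$, write $[X]=(\sum_t(X_{t+1}-X_t)^2)^{1/2}$. We use two classical facts about a martingale $X$ with $X_0=0$:

- $\Pr([X]\ge y)\le C\,\mathbb E|X_\tau|/y$ for all $y>0$ (Burkholder, 1973).
- $\mathbb E|X_\tau|\le C\,\mathbb E\,[X]$ (Davis, 1970).

**Lemma 4.** *If $\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le x$ for all $\pi\in\Pi_W$, then*
$$J_M(\pi_e)-J_{M'}(\pi_e)\le C\int_0^1\Phi_W(Cx/y)\,dy,$$
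*where $\Phi_W$ refers to the dynamics of $M$.*

*Proof.* All expectations are in $M$. Let $\rho_t$ be $T'/T$ evaluated at transition $t$, and define
$$u_t=\min(\rho_t,3)-1,\qquad B=\sum_tu_t^2,\qquad q(s,a)=\sum_{r,s'}(T'-3T)_+(r,s'\mid s,a).$$
With $q_t=q(S_t,A_t)\in[0,1]$, we have $\mathbb E[u_t\mid S_t,A_t]=-q_t$.

**Step 1: bounds under a steerable policy.** Fix $\pi\in\Pi_W$, and let $P,P'$ be its laws in the two models. Let $X_t=\prod_{i<t}\rho_i$ be their likelihood ratio, which is infinite on histories possible only in $M'$.

Let $\sigma$ be the first time that $|X_t-1|\ge1/2$, or $\infty$ if there is none. Summed over histories stopped at $\sigma\wedge\tau$, $|P'-P|$ is at most $2x$. Hence $P(\sigma\le\tau)\le4x$.

Consider a history $\omega$ that has not stopped and that ends in $(s,a)$. Then $P'(\omega)>P(\omega)/2$. Any next outcome with $T'>3T$ causes stopping, and it contributes at least $P(\omega)(T'-3T)/2$ to $|P'-P|$. So $\mathbb E\sum_{t<\sigma\wedge\tau}q_t\le4x$. Regarding $q$ as a goal, we get
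$$G_q(\pi)\le\mathbb E\min\Big(1,\sum_tq_t\Big)\le8x.\tag{8}$$

The process $X$ is a supermartingale with $\mathbb E|X_\tau-1|\le2x$ and $\mathbb EX_\tau\ge1-x$. By the Doob decomposition, $X-1$ is a martingale of $L^1$ norm at most $3x$, minus an increasing process of mean at most $x$. The inequalities of Burkholder and Markov give $P([X]\ge y)\le Cx/y$.

When $\sigma=\infty$, we have $\sqrt B\le2[X]$. Hence
$$P(\sqrt B\ge y)\le Cx/y\qquad\text{for }0<y\le1.$$

Define the goal $z_y(s,a,s')$ to be the conditional mean of $1-e^{-u_t^2/y^2}$ given the transition $(s,a,s')$. Rewards are conditionally independent given the states and actions. So $G_{z_y}=\mathbb E[1-e^{-B/y^2}]$ under every policy. In particular,
$$G_{z_y}(\pi)\le\int_0^1P(\sqrt B\ge y\sqrt v)\,dv\le Cx/y.\tag{9}$$

**Step 2: passing to $\pi_e$.** From now on, expectations refer to $\pi_e$. The goals $q$ and $z_y$ do not depend on $\pi$. So Definition 3, (8), (9) and $1-e^{-a}\ge\min(1,a)/2$ give
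$$\mathbb E\min\Big(1,\sum_tq_t\Big)\le2\Phi_W(8x),\qquad\Pr(\sqrt B\ge y)\le2\Phi_W(Cx/y).\tag{10}$$

**Step 3: comparing values.** Since $0\le g\le1$,
$$J_M(\pi_e)-J_{M'}(\pi_e)\le\mathbb E\Big(1-\prod_t(1+u_t)\Big)_+.$$
Let $U_t=\sum_{i<t}(u_i+q_i)$. This is a martingale with increments bounded by $3$. We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ when $B\le1/4$, and the trivial bound otherwise. This gives
$$\Big(1-\prod_t(1+u_t)\Big)_+\le\min(1,|U_\tau|)+\min\Big(1,\sum_tq_t\Big)+2\min(1,\sqrt B).$$

Stop $U$ when its square function first exceeds $1$. The stopped square function is at most $\sqrt{10}\min(1,[U])$. Davis's inequality then gives
$$\mathbb E\min(1,|U_\tau|)\le C\,\mathbb E\min(1,[U]).$$
Finally, $[U]\le\sqrt B+\sum_tq_t$ and $\mathbb E\min(1,\sqrt B)=\int_0^1\Pr(\sqrt B\ge y)\,dy$. The claim follows from (10) and the monotonicity of $\Phi_W$. ∎

### C.1 Proof of Theorem 2

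If $M$ is plausible, then $L\le J_M(\pi_e)$. So Lemma 3 gives security.

For $\pi\in\Pi_W$, we have $P_M^\pi=wP_M$ and $P_{M'}^\pi=wP_{M'}$ with the same weight function $w\le W$. Therefore
$$\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le\varepsilon'+W\Delta_{\varepsilon'}(M',M)\qquad\text{for all }\varepsilon'\in[0,1].\tag{11}$$
On the two events of Lemma 3, with $\eta=\varepsilon$ and $\varepsilon'=3\varepsilon$, the right side is at most $4\varepsilon$ for every plausible $M'$. Lemma 4 now bounds the error. Neither event depends on $\pi_e$ or $g$. ∎

### C.2 Proof of Corollary 1

Assume statement 1, and apply Theorem 1 with $k=0$. Events of probabilities $1/2$ and $3/4$ must intersect, so $\Phi_{W'}(\varepsilon/10)<\gamma$. Since $\tau\le d$ and $N$ is quasi-polynomial, so is $W'$.

Assume statement 2, and choose $x,W$ with $\Phi_W(x)\le\gamma'$. Theorem 2 bounds the error by $C(\gamma'+\varepsilon/x)$ as soon as $\varepsilon^2N\ge2\Gamma W$. For constant $\varepsilon$, a quasi-polynomial $N$ satisfies this condition. Choose first $\gamma'$ and then $\varepsilon$ small enough. ∎

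### C.3 Proof of Corollary 2

For statement 1, Lemma 3 and (11) show that every plausible model gives the maximizing policy a value of at least $x_W-\varepsilon-3\eta>0$.

For statement 2, apply Lemma 2 with $x=\varepsilon-3\eta$ and $\beta=\eta/N$. Then $(1+\eta)x+2\beta\le\varepsilon-\eta$. In Lemma 1 with $k=0$, the first binomial term is at most $\eta$. The second is at most $e^{-2\eta^2N}$, by Hoeffding's inequality. ∎

### C.4 Proof of Proposition 1

Fix an integer $j\ge2c+1$ and let $\ell\to\infty$. Implied constants may depend on $j$. Set $q=\ell^{-4}$, $\varepsilon=q^j\ell^{-3}$ and $N=4^\ell$.

**The dynamics.** There are two actions. A *corridor* is a chain of states in which action 1 advances and action 0 leads to a sink.

- For $1\le i\le j$, the state $u_i$ is a *gamble*. With probability $q$ it leads into a corridor of length $\ell$ that ends at $u_{i+1}$. Otherwise it leads to the sink.
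- The state $u_{j+1}$ is the root of a deterministic binary decision tree of depth $\lceil\log_2(j\ell)\rceil$. Every state of a *main corridor* of length $j\ell$ can be entered from some leaf. The main corridor ends in the sink.
- The state $s_0$ leads to the start of the main corridor with probability $1/2$, to $u_1$ with probability $1/4$, and to $u_i$ with probability $q^i$ for $2\le i\le j$. Otherwise it leads to the sink.

Deterministic waiting chains align the layers, so $\tau=O(\ell)$ and $d=\ell^{O(1)}$. The behavior policy is uniform in the corridors and the tree. Elsewhere, actions have no effect and it takes action 1. The evaluation policy always takes action 1.

**Steered coverage is poor.** Let the goal be the last advance in the main corridor, so that $G_z(\pi_e)\ge1/2$.

The routes to the goal that begin at the start of the main corridor or at $u_1$ have total behavior probability at most $2^{-j\ell}$. For each $i\ge2$, the routes that begin at $u_i$ have probability at most $q^{j+1}=\varepsilon/\ell$ under any policy. So for large $\ell$, every $\pi\in\Pi_{N^c}$ satisfies
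$$G_z(\pi)\le2^{-\ell}+j\varepsilon/\ell\le\varepsilon/c.$$

**Rollcall is accurate.** Work on the two events of Lemma 3. Every plausible $M'$ then has $\Delta_{3\varepsilon}(M',M)\le\beta=4^{-\ell}\ell^{O(1)}$.

Call a state-action path from $s_0$ *direct* if it has positive behavior probability, contains at most one transition out of a gamble, and contains at most one state of the main corridor. Such a path has probability at least $2^{-\ell}\ell^{-O(1)}\ge\beta/\varepsilon$.

Let a direct path end in $(s,a)$, and let $\lambda$ be its likelihood ratio between $M'$ and $M$, with rewards summed out. For every set $E$ of next outcomes,
$$(1-3\varepsilon)\,\lambda\,T'(E\mid s,a)\le T(E\mid s,a)+\varepsilon.$$
If $\lambda\ge1-\sigma$ with $0\le\sigma\le1/4$, this has two consequences. The kernels at $(s,a)$ are within total variation distance $\sigma+4\varepsilon$. Also, if the next state is deterministic in $M$, then $M'$ moves to it with probability at least $1-2\varepsilon$.

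Let $t_i$ be the distance between the two kernels at $(u_i,1)$. The distance at $s_0$ is at most $4\varepsilon$, so $t_1=O(\varepsilon\ell)$. Now follow the direct path that goes from $s_0$ to $u_i$, wins the gamble and crosses the corridor. It gives
$$t_{i+1}\le4\varepsilon/q^i+t_i/q+O(\varepsilon\ell).$$
By induction, $t_{i+1}=O(\varepsilon\ell/q^i)$. All deficits $\sigma$ along these paths and their direct deterministic extensions are $O(\varepsilon\ell/q^j)=O(\ell^{-2})$. This justifies $\sigma\le1/4$ at every step of the induction.

Every pair that $\pi_e$ visits in $M$ is the end of a direct path that loses no gamble. Indeed, sink states are reached straight from $s_0$, and states of the main corridor are reached through $u_j$ and the tree. So the kernels are within $O(\ell^{-2})$ at all these pairs. A step-by-step coupling gives $|J_M(\pi_e)-J_{M'}(\pi_e)|=O(1/\ell)$. ∎
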